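# TREE INEQUALITIES, SIZE-CONSTRAINED CUTS, AND THE EXPONENTIAL PRICE OF SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree inequalities of the $b$-clique polytope $CP^n_b$ are NP-hard to separate. We construct a linear relaxation of polynomial size that nevertheless implies all of them. The relaxation does not depend on the objective function, and it has integrality gap $O(\log n)$ for undirected minimum cuts with at most $b$ nodes on the source side. A version of size $n^{O(1/\varepsilon)}$ has the same gap when the size of that side is confined to an interval of length $\varepsilon n$, as in the balanced cut problem. The size bounds are respected exactly.

The relaxation is not invariant under permutations of the nodes, and we prove that this is unavoidable. If $b$ and $n-b$ are linear in $n$, then on these cut problems every symmetric linear relaxation of size $M$ has gap $\Omega(n/\log M)$, and every symmetric semidefinite relaxation has gap $\Omega(n/\log^2M)$. The Sherali–Adams and Lasserre hierarchies attain these bounds up to logarithmic factors. In particular, for fixed $0<\delta<1/2$, a linear program of polynomial size has a polynomially smaller gap than $n^{1/2-\delta}$ levels of the Lasserre hierarchy.

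*Key words and phrases.* clique polytope, tree inequality, balanced cut, extended formulation, symmetry, sorting network, Lasserre hierarchy.

## 1. Introduction

Let $K_n=(V,E)$ be a complete graph with weights on its nodes and edges. The edge-weighted clique problem asks for a set of at most $b$ nodes that induces the largest total weight. Exact methods for it depend on good relaxations of the associated polytope $CP^n_b$. The same polytope models cuts with a bound on the size of one side. With a lower bound $a$ added, it models balanced graph partitioning.

Among its facets are the *tree inequalities* of Johnson *et al.* [1993], whose separation problem is NP-hard (Hunting [1998]). Hunting, Faigle and Kern [1998] proposed to get around this obstacle by separating only the integer solutions of a Lagrangian relaxation, and showed that this takes polynomial time. The trees found by their argument are stars, however, and the inequalities of stars already follow from the constraints of their model. The question remains whether the strength of the whole class is available at polynomial cost.

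We show that it is, but only if the symmetry between the nodes is given up. The effect is large enough to be visible in integrality gaps. Let $CP^n_{a,b}$ be the polytope of the cliques with at least $a$ and at most $b$ nodes. The *gap* of a relaxation is its integrality gap for minimizing a nonnegative undirected cut function over these node sets (see Section 2).

**Theorem 1.1.** *Fix $\varepsilon>0$, and let $0\le a\le b-\varepsilon n$ and $b\le(1-\varepsilon)n$.*

(i) *$CP^n_{a,b}$ has a linear relaxation of size $n^{O(1/\varepsilon)}$, constructible in polynomial time, that implies all tree inequalities and has gap $O(\log n)$.*

(ii) *Every symmetric linear relaxation of size $M\ge2$ has gap $\Omega(n/\log M)$, and every symmetric semidefinite relaxation of size $M\ge 2$ has gap $\Omega(n/\log^2M)$. If $M$ is polynomial in $n$, both gaps are $\Omega(n)$.*

(iii) *For $t_0(\varepsilon)\le t\le n$, level $t$ of the Sherali–Adams hierarchy has gap between $\Omega(n/t)$ and $O((n/t)\log n)$. Level $t$ of the Lasserre hierarchy has gap between $\Omega(n/t^2)$ and $O((1+n/t^2)\log n)$.*

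The constants in the lower bounds depend on $\varepsilon$ and, in the last sentence of (ii), on the degree of the polynomial. For $a=0$, part (i) holds for every $b$ with size $n^{O(1)}$.

Whether asymmetry helps was asked by Yannakakis [1991]. Kaibel *et al.* [2012] showed that it can: matchings with $\lfloor\log n\rfloor$ edges have a compact formulation, while symmetric formulations need size $n^{\Omega(\log n)}$. Exponential separations are known for other groups, namely for rotations of a polygon (Gouveia *et al.* [2013]) and for sign changes of the parity polytope (Fawzi *et al.* [2015]). Atserias *et al.* [2021] study symmetric linear programs that only have to recognize a set of $(0,1)$-vectors. To our knowledge, Theorem 1.1 is the first exponential separation for approximating a graph problem under the node symmetry of $K_n$. A gap of $O(\log n)$ costs polynomial size without symmetry, and size $2^{\Omega(n/\log n)}$ in a symmetric linear program.

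The theorem also limits the principle that hierarchies are the best relaxations of their size. For maximum constraint satisfaction problems, this principle was established by Chan *et al.* [2016] and Kothari *et al.* [2017] for linear programs, and by Lee *et al.* [2015] for semidefinite programs of polynomial size. For minimum cuts with a cardinality constraint, it fails by a factor $\Omega(n/\log n)$.

For balanced cuts, the classical relaxations of Leighton and Rao [1999] and Arora *et al.* [2009] are rounded to cuts that violate the prescribed balance. Räcke [2008] obtained the ratio $O(\log n)$ without any violation by dynamic programming on trees that depend on the instance. We do not improve his ratio; we attain it with one fixed linear program. Our lower bounds depend on the size bound being exact, and they say nothing about approximations that may violate it.

Several ingredients of our proofs are known. The use of Karchmer–Wigderson games [1990] to build formulations goes back to Hrubeš [2012] and was developed by Bazzi *et al.* [2017] and Fiorini *et al.* [2021]. The statement about tree inequalities alone can also be derived from the procedure in the latter paper. Sorting networks entered polyhedral combinatorics with Goemans [2015]. Our reduction from graphs to trees is Räcke's. The passage from symmetry to low degree follows Yannakakis [1991], Lee *et al.* [2014] and Fawzi *et al.* [2015]. Our hard instance hides a uniform minimum knapsack problem inside a tree; for sum-of-squares bounds on that problem see Kurpisz *et al.* [2017, 2026].

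Section 2 contains the definitions. In Section 3 we construct the relaxation, and in Section 4 we bound its gap. Section 5 proves the lower bounds for symmetric relaxations and the nearly matching upper bounds for the two hierarchies.

## 2. The $b$-clique polytope and its relaxations

Throughout, $0\le a\le b$ and $1\le b\le n-1$. A set $S\subseteq V$ is *feasible* if $a\le|S|\le b$. Its incidence vector $(x^S,y^S)$ has $x^S_i=1$ exactly for $i\in S$, and $y^S_{ij}=x^S_ix^S_j$. We put

$$CP^n_{a,b}=\operatorname{conv}\{(x^S,y^S)\mid S\text{ feasible}\},$$

so that $CP^n_b=CP^n_{0,b}$. We write $x(U)=\sum_{i\in U}x_i$ and $(z)_j=z(z-1)\cdots(z-j+1)$.

Let $T$ be a tree on $b+1$ nodes of $V$, with degrees $\delta_i$. Its *tree inequality* is $\sum_{e\in E(T)}y_e\le\sum_{i\in V(T)}(\delta_i-1)x_i$. If we direct the edges away from any node $r$ of $T$, it becomes

$$\sum_{(i,j)\in T}(x_i-y_{ij})\ \ge\ x_r. \tag{1}$$

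### 2.1. Relationship with size-constrained cuts

Add two terminals to obtain $V^+=V\cup\{s,\bar s\}$, and put $x_s=1$ and $x_{\bar s}=0$. A pair $e=\{i,j\}\subseteq V^+$ is cut when $\Delta_e=|x_i-x_j|$ equals $1$. On incidence vectors, $\Delta_e$ agrees with the affine function $d_e(x,y)$ given by

$$d_{ij}=x_i+x_j-2y_{ij},\qquad d_{si}=1-x_i,\qquad d_{\bar si}=x_i,\qquad d_{s\bar s}=1\qquad(i,j\in V).$$

For costs $c\ge0$ on the pairs of $V^+$, let $\mathrm{OPT}(c)$ be the minimum of $c\cdot d$ over $CP^n_{a,b}$. For $a=n-b$ and zero costs at the terminals, this is the balanced cut problem. For $a=0$, every edge-weighted clique problem with nonnegative edge weights takes this form after a change of sign and the addition of a constant.

A *relaxation* is a convex set $R\supseteq CP^n_{a,b}$. Its *gap* is the least $\gamma\in[1,\infty]$ such that

$$\mathrm{OPT}(c)\le\gamma\; c\cdot d(x,y)\qquad\text{for all }c\ge0\text{ and all }(x,y)\in R.$$

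Gaps always refer to this minimization form.

### 2.2. Formulations and symmetry

A relaxation is *linear of size $M$* if it is given as $R=\pi(A\cap\mathbb R^M_+)$, with $A$ an affine subspace and $\pi$ an affine map. This is the slack form of a system with $M$ inequalities. It is *semidefinite of size $M$* if $\mathbb R^M_+$ is replaced by the cone of positive semidefinite $(M\times M)$-matrices.

Such a relaxation is *symmetric* if for every permutation $\sigma$ of $V$ there is a map $g_\sigma$ with $g_\sigma(A)=A$ and $\pi(g_\sigma Z)=\sigma\pi(Z)$ for $Z\in A$. Here $g_\sigma$ is a permutation of the coordinates in the linear case, and a conjugation $Z\mapsto UZU^T$ by an orthogonal matrix in the semidefinite case.

We describe points of relaxations by *functionals*. A functional is a linear form $L$ with $L(1)=1$ on the real functions of finitely many $(0,1)$-variables, among them the *node variables* $x_i$, $i\in V$. Its *point* has the coordinates $L(x_i)$ and $L(x_ix_j)$.

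The relaxation $SA_t$ of Sherali and Adams [1990] consists of the points of all functionals with

$$L(g)\ge0,\qquad L\big(g\,(b-x(V))\big)\ge0,\qquad L\big(g\,(x(V)-a)\big)\ge0 \tag{2}$$

for every nonnegative function $g$ of at most $t$ node variables. The relaxation $LAS_t$ of Lasserre [2001] requires (2) for the square $g$ of every polynomial of degree at most $t$ in the node variables. For $t\ge2$, both are symmetric and have size $n^{O(t)}$.

## 3. A compact relaxation

Put

$$q=3\quad\text{if }a=0,\qquad\qquad q=3+2\Big\lfloor\frac n{b-a+2}\Big\rfloor\quad\text{if }a>0.$$

Given a functional $L$, we write $f\succeq f'$ if $L((f-f')g)\ge0$ for every nonnegative function $g$ of at most $q$ node variables.

A feasible set misses at least $k$ nodes of any set of $b+k$ nodes. We ask that a functional be able to select $k$ such nodes. For $0<\alpha\le1$, call $L$ *$\alpha$-selective* if $1\succeq0$ and the following two conditions hold.

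(S1) For every $C\subseteq V$ with $|C|=b+k$, $k\ge1$, there are functions $\varphi_v$, $v\in C$, such that $\varphi_vx_v$ is identically zero and

$$0\preceq\varphi_v\preceq1,\qquad\alpha k\preceq\sum_{v\in C}\varphi_v\preceq k. \tag{3}$$

(S2) The same holds with $n-a$ in place of $b$ and $1-x_v$ in place of $x_v$.

A *rooted forest* will be a forest on a subset of $V^+$, directed away from its roots, all of whose other nodes lie in $V$. Its *order* is its number of nodes in $V$. For an edge $e$, let $n_e$ be the number of nodes below $e$.

**Lemma 3.1.** *Let $L$ be $\alpha$-selective, and let $F$ be a rooted forest of order $b+k$, $k\ge1$. Let $g\ge0$ depend on at most $q-2$ node variables and satisfy $gx_r=g$ for every root $r$. Then*

$$\sum_{e=(i,j)\in F}\min\{k,n_e\}\;L\big(g\,x_i(1-x_j)\big)\ \ge\ \alpha k\,L(g). \tag{4}$$

*The same holds with $n-a$ in place of $b$ and $1-x$ in place of $x$.*

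*Proof.* Apply (S1) to the set $C$ of nodes of $F$ in $V$. If $v\in C$ has root $r$, then $\varphi_vg=\varphi_vg\,(x_r-x_v)$. Write $x_r-x_v$ as the sum of the differences $x_i-x_j$ along the path from $r$ to $v$. Since $x_i-x_j\le x_i(1-x_j)$ and $\varphi_v\succeq0$,

$$L(\varphi_vg)\le\sum_{(i,j)\text{ above }v}L\big(\varphi_v\,g\,x_i(1-x_j)\big).$$

Summing over $v$ and using (3), we obtain

$$\alpha kL(g)\le\sum_{e=(i,j)\in F}L\Big(g\,x_i(1-x_j)\sum_{v\text{ below }e}\varphi_v\Big).$$

By (3), the inner sum is $\preceq n_e$ and also $\preceq k$. This proves (4). The last statement follows from (S2) in the same way. □

For $\alpha=1$, the inequalities (4) are directed versions of the knapsack tree inequalities of Ferreira *et al.* [1996].

**Corollary 3.1.** *The point of a $1$-selective functional satisfies all tree inequalities.*

*Proof.* Take $F=T$, $k=1$ and $g=x_r$. Because $1\succeq 0$ and $q\ge3$, we have $L(x_rx_i(1-x_j))\le L(x_i(1-x_j))$. Hence (4) implies (1). □

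### 3.1. Reformulation and linearization along a sorting network

A *comparator* has two incoming and two outgoing wires. The outgoing wires carry the maximum and the minimum of the incoming values. A *sorting network* is an acyclic arrangement of comparators with $n$ input wires, which we identify with the nodes in $V$, and output wires $o_1,\dots,o_n$. Each wire that is not an output enters exactly one comparator. On input $x^S$, the wire $o_j$ carries $1$ if and only if $j\le|S|$.

**Proposition 3.1.** (Ajtai *et al.* [1983]). *A sorting network of depth $D=O(\log n)$ can be constructed in polynomial time.* ◇

Fix such a network. Give each wire $w$ a $(0,1)$-variable $\xi_w$, with $\xi_i=x_i$ for $i\in V$. A *route* is a path of wires from an input to an output. There are at most $n2^D$ routes. For a route $P$, let $B(P)$ be the set of all wires of the comparators on $P$, so that $|B(P)|\le3D+1$.

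An assignment to $B(P)$ is *legal* if every comparator on $P$ computes correctly, and the last wire $o_j$ of $P$ has value $1$ if $j\le a$ and value $0$ if $j>b$. Let $\mathbf 1_\beta$ denote the indicator function of an assignment $\beta$.

We define $R^n_{a,b}$ as the set of points of all functionals with

$$L(\mathbf 1_\beta\,g)\ge0\quad\text{if $\beta$ is legal},\qquad\qquad L(\mathbf 1_\beta\,g)=0\quad\text{otherwise}. \tag{5}$$

Here $P$ ranges over all routes, $\beta$ over all assignments to $B(P)$, and $g$ over all products of at most $q$ factors $x_i$ or $1-x_i$.

Taking the values of $L$ on multilinear monomials as unknowns turns (5) into an explicit linear program with $2^{O(D)}n^{O(q)}=n^{O(q)}$ unknowns and constraints. Evaluation at the true wire values of a feasible set satisfies (5). So $R^n_{a,b}$ is a relaxation.

**Theorem 3.1.** *Every functional that satisfies (5) is $1$-selective.*

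*Proof.* By (5), if $f$ depends only on $B(P)$ for some route $P$ and is nonnegative on the legal assignments, then $f\succeq0$. In particular, $1\succeq0$. We write $f\equiv f'$ if both $f\succeq f'$ and $f'\succeq f$.

Let $|C|=b+k$, and let $\gamma_w$ be the value of wire $w$ on input $x^C$. Call $w$ *marked* under an assignment $\xi$ if $\gamma_w=1$ and $\xi_w=0$. The indicator of this event is $m_w=\gamma_w(1-\xi_w)$.

Consider a comparator that computes correctly under $\xi$. If its maximum is marked, then both incoming wires have $\xi=0$ and at least one has $\gamma=1$. If its minimum is marked, then both have $\gamma=1$ and at least one has $\xi=0$. In either case an incoming wire is marked, and if both cases occur, both incoming wires are marked.

For each correct assignment of the four wires, we may therefore fix an injection from the marked outgoing wires to the marked incoming wires. For incorrect assignments we take the empty map. Let $\lambda_{uw}$ be the indicator that $w$ is mapped to $u$. It depends only on the four wires, and

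$$\sum_w\lambda_{uw}\le m_u\ \text{ always},\qquad\sum_u\lambda_{uw}=m_w\ \text{ if the comparator is correct}. \tag{6}$$

Define functions $\varphi_w$ backwards from the outputs by

$$\varphi_{o_j}=0\ \ (j\le b),\qquad\varphi_{o_j}=m_{o_j}\ \ (j>b),\qquad\varphi_u=\sum_w\lambda_{uw}\varphi_w,$$

where $w$ runs over the outgoing wires of the comparator that $u$ enters. By (6), $\varphi_w=m_w\varphi_w$ for every wire. Thus $\varphi_vx_v=0$ for all $v\in V$, and $\varphi_v=0$ for $v\notin C$.

Unfolding the recursion expresses $\varphi_u$ as a sum of nonnegative functions, each depending only on $u$ and on the comparators along one path from $u$ to an output. By induction the same is true of $1-\varphi_u$, because

$$1-\varphi_u=\Big(1-\sum_w\lambda_{uw}\Big)+\sum_w\lambda_{uw}(1-\varphi_w).$$

Hence $0\preceq\varphi_v\preceq1$.

At each comparator, with $u$ running over the incoming and $w$ over the outgoing wires,

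$$\sum_u\varphi_u-\sum_w\varphi_w=\sum_w\Big(\sum_u\lambda_{uw}-m_w\Big)\varphi_w .$$

Unfold $\varphi_w$ on the right. Each resulting term depends only on $B(P)$ for some route $P$ through this comparator, and by (6) it vanishes on the legal assignments. So the left side is $\equiv0$. Summing over all comparators gives

$$\sum_{v\in C}\varphi_v\ \equiv\ \sum_j\varphi_{o_j}=\sum_{j=b+1}^{b+k}(1-\xi_{o_j})\ \equiv\ k.$$

This proves (S1).

For (S2), let $|C|=n-a+k$ and evaluate the network on $V\setminus C$, which has $a-k$ nodes. Mark the wires with $\gamma_w=0$ and $\xi_w=1$. Put $\varphi_{o_j}=m_{o_j}$ for $j\le a$ and $\varphi_{o_j}=0$ for $j>a$. The same argument, with maximum and minimum exchanged, gives $\sum_{v\in C}\varphi_v\equiv\sum_{j=a-k+1}^a\xi_{o_j}\equiv k$. □

**Remark 3.1.** *Theorem 3.1 does not conflict with the NP-hardness of separation. A point outside $R^n_{a,b}$ violates some valid inequality, but not necessarily a tree inequality.*

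## 4. The integrality gap

A *pruning* of a rooted forest is obtained by deleting some edges together with everything below them. The next lemma is the local-ratio form of the usual argument for minimum knapsack (*cf.* Carnes and Shmoys [2015]).

**Lemma 4.1.** *Let $F$ be a rooted forest with costs $c\ge0$ and lengths $d\ge0$ on its edges, and let $b'\ge0$ be an integer. Suppose that every pruning $F'$ of order $b'+k$, $k\ge1$, satisfies*

$$\sum_{e\in F'}\min\{k,n_e(F')\}\,d_e\ge\alpha k. \tag{7}$$

*Then there is an edge set $Z$ with $c(Z)\le(2/\alpha)\,c\cdot d$ whose deletion gives a pruning of order at most $b'$, and which is inclusionwise minimal with the latter property.*

*Proof.* We use induction on the number of edges. If $F$ has order at most $b'$, take $Z=\emptyset$. Otherwise let its order be $b'+k$. By (7), $F$ has an edge. Put $\omega_e=\min\{k,n_e\}\ge1$ and write $c=\theta\omega+c'$, where $\theta\ge0$, $c'\ge0$ and $c'_f=0$ for some edge $f$.

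Prune $F$ at $f$ and apply the induction hypothesis with the costs $c'$. Add $f$ to the resulting set, and pass to a minimal subset $Z$ that still removes at least $k$ nodes from $F$. Then $c'(Z)\le(2/\alpha)\,c'\cdot d$.

By minimality, the subtrees below the edges of $Z$ are disjoint, and all but any one of them together contain fewer than $k$ nodes. Hence $\omega(Z)\le2k\le(2/\alpha)\,\omega\cdot d$ by (7). Adding the two estimates proves the lemma. □

**Lemma 4.2.** *Let $L$ be $\alpha$-selective and $d_e=L(\Delta_e)$. If $c\ge0$ is supported on a forest, then $\mathrm{OPT}(c)\le(5/\alpha)\,c\cdot d$.*

*Proof.* Extend the support to a spanning tree $T$ of $V^+$. We first choose a set $X$ of nodes containing $s$ and $\bar s$. If $a=0$, let $X=\{s,\bar s\}$.

If $a>0$, put $W=b-a+1$ and root the components of $T-\{s,\bar s\}$. Repeatedly choose a lowest node whose subtree has more than $W$ nodes, and discard that subtree. At most $p=\lfloor n/(W+1)\rfloor$ nodes are chosen. The smallest subtree of $T$ containing them and the terminals has at most $p+2$ leaves, hence at most $p$ nodes of degree three or more. Let $X$ consist of the terminals, the chosen nodes and these branching nodes. Then every component of $T-X$ has at most $W$ nodes.

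In both cases $|X\cap V|\le q-2$. Moreover, the smallest subtree containing $X$ splits into edge-disjoint paths that have both ends and no inner node in $X$. Delete a cheapest edge $f(P)$ from each such path $P$. What remains of $T$ is a forest $F$ with exactly one node of $X$ in each component. We take these nodes as roots.

The indicator functions $g$ of the assignments to $X\cap V$ sum to $1$, and all the values $L(g)$ and $L(g\Delta_e)$ are nonnegative. So there is one with $L(g)>0$ for which the lengths

$$d'_e=L(g\Delta_e)/L(g)$$

satisfy $c\cdot d'\le c\cdot d$. This assignment gives every root a value. Let $F_1$ and $F_0$ consist of the components of $F$ whose roots have value $1$ and $0$, respectively. Let $S_0$ be the set of nodes of $F_1$ in $V$.

If $S_0$ is feasible, put $S=S_0$ and $Z=\emptyset$.

Suppose $|S_0|>b$. Since $\Delta_{ij}\ge x_i(1-x_j)$, Lemma 3.1 shows that $F_1$ and $d'$ satisfy (7) with $b'=b$. Take $Z$ from Lemma 4.1, and let $S$ be $S_0$ without the nodes below $Z$. Then $|S|\le b$. If $a>0$, at most $W$ nodes lie below any edge of $F$, and the minimality of $Z$ gives $|S|\ge b+1-W=a$. So $S$ is feasible.

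If $|S_0|<a$, we prune $F_0$ in the same way with $b'=n-a$, and add the pruned nodes to $S_0$ to obtain a feasible set $S$.

In every case the edges of $F$ cut by $S$ are those of $Z$, and $c(Z)\le(2/\alpha)\,c\cdot d'$. A deleted edge $f(P)$ can be cut only if $P$ contains an edge of $Z$ or the ends of $P$ have different values. In the first case, $f(P)$ costs no more than that edge of $Z$. In the second case, $\sum_{e\in P}d'_e\ge1$ by telescoping, so $c_{f(P)}\le\sum_{e\in P}c_ed'_e$. As the paths are edge-disjoint, the cut costs at most

$$2c(Z)+c\cdot d'\le(5/\alpha)\,c\cdot d.\qquad□$$

For general costs we use the tree embeddings of Fakcharoenphol *et al.* [2004], with Steiner nodes removed as in Gupta [2001].

**Proposition 4.1.** *For every semimetric $d$ on $N\ge2$ points and all $c\ge0$, there is a tree $T$ on the same points with*

$$\sum_{\{i,j\}}c_{ij}\,d_T(i,j)\le O(\log N)\;c\cdot d,$$

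*where $d_T(i,j)$ is the sum of the $d_e$ along the path from $i$ to $j$ in $T$.* ◇

**Theorem 4.1.** *A relaxation that consists of points of $\alpha$-selective functionals has gap $O(\alpha^{-1}\log n)$.*

*Proof.* Let $L$ be such a functional. Since $1\succeq0$ and $q\ge3$, the numbers $d_e=L(\Delta_e)$ form a semimetric on $V^+$. Given $c$, choose $T$ by Proposition 4.1. For $e\in T$, let $c^T_e$ be the total cost of the pairs whose path in $T$ uses $e$.

The path of a cut pair contains a cut edge, so $\mathrm{OPT}(c)\le\mathrm{OPT}(c^T)$. Also, $c^T\cdot d=\sum c_{ij}d_T(i,j)$. Now apply Lemma 4.2 to $c^T$. □

**Corollary 4.1.** *The linear relaxation $R^n_{a,b}$ has size $n^{O(q)}$ and implies all tree inequalities. Its gap is $O(\log n)$, and at most $5$ for costs supported on forests.* □

This proves Theorem 1.1(i). The exponent depends on the constant in Proposition 3.1 and is large, so we make no claim of practical efficiency.

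**Remark 4.1.** *Some dependence on $b-a$ is necessary in Corollary 4.1. Let $n$ be even, $a=b$ odd, and $c$ the incidence vector of a perfect matching. A gap of $5$ on forests forces the inequality $c\cdot d\ge1/5$. The slack matrix of these inequalities against all odd sets has exponential nonnegative rank (Braun and Pokutta [2015]; see OpenAI [2026] for its positive semidefinite rank). So exponential size is needed for some odd $b$.*

## 5. Symmetric relaxations

In this section $h=\min\{b,\,n-b-1\}$, and $t\ge1$ is an integer. The lower bounds hold for every $a\le b$.

**Theorem 5.1.**

(i) *Let $h\ge100t$. Then $SA_t$, and every symmetric linear relaxation of size $M<\binom nt$, has gap greater than $h/(100t)$.*

(ii) *Let $h\ge4000t^2$. Then $LAS_t$, and every symmetric semidefinite relaxation of size $M$ with $nM^2<\binom n{t+1}$, has gap greater than $h/(4000t^2)$.*

*In both cases the relaxation contains a point that violates a tree inequality, and the bound on the gap holds already for unit costs on a tree. If $a\ge n-b$, this tree avoids the terminals.*

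### 5.1. From symmetry to low degree

Let $\mathcal S$ be the family of all $b$-element subsets of $V$. For a signed measure $\mu$ on $\mathcal S$, write $\mu(f)=\sum_S\mu(S)f(x^S)$. We use two standard facts. For the first, see Dixon and Mortimer [1996, Theorem 5.2B]. For the second, see Filmus and Mossel [2019].

**Proposition 5.1.**

(i) *Let $n>8$ and $t\le n/4$. A group of permutations of $V$ of index less than $\binom nt$ contains all even permutations of $V\setminus I$, for some set $I$ with $|I|<t$.*

(ii) *The real functions on $\mathcal S$ form a direct sum of pairwise non-isomorphic irreducible representations $E_j$, $0\le j\le\min\{b,n-b\}$, of the symmetric group, with $\dim E_j=\binom nj-\binom n{j-1}$. The space $E_0\oplus\dots\oplus E_t$ consists of the restrictions of the polynomials of degree at most $t$.* ◇

**Lemma 5.1.** *Let $\mu$ be a signed measure on $\mathcal S$ of total mass $1$.*

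(i) *If $\mu(g)\ge0$ for every nonnegative function $g$ of at most $t$ variables, then the point of $\mu$ lies in every relaxation named in Theorem 5.1(i).*

(ii) *If $\mu(p^2)\ge0$ for every polynomial $p$ of degree at most $t$, then it lies in every relaxation named in Theorem 5.1(ii).*

*Proof.* For $SA_t$ and $LAS_t$ this is immediate, because $x(V)=b$ on $\mathcal S$.

Consider a symmetric relaxation. For $S\in\mathcal S$, let $Z_S$ be the unique point of least Euclidean norm that lies in $A$ and in the cone and projects to $(x^S,y^S)$. Uniqueness gives $g_\sigma Z_S=Z_{\sigma S}$. The affine combination $Z=\sum_S\mu(S)Z_S$ lies in $A$ and projects to the point of $\mu$. It remains to show that $Z$ lies in the cone.

In the linear case, the symmetric group permutes the coordinate functions $S\mapsto(Z_S)_i$. Each of them thus has a stabilizer of index at most $M$. By Proposition 5.1(i), it depends only on $S\cap I$ for some $I$ with $|I|<t$, since the even permutations of $V\setminus I$ are transitive on subsets of any given size. Hence $Z\ge0$.

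In the semidefinite case, the entries of $Z_S^{1/2}$, as functions of $S$, span an invariant space of dimension at most $M^2$. This space is a sum of some of the $E_j$. For $j>t$,

$$\dim E_j=\binom nj\frac{n-2j+1}{n-j+1}\ge\frac1n\binom n{t+1}>M^2 .$$

So the entries are polynomials of degree at most $t$. For every vector $v$, the function $v^TZ_Sv=\|Z_S^{1/2}v\|^2$ is a sum of squares of such polynomials. Hence $v^TZv\ge0$. □

### 5.2. The hard instance

Let $m$ and $K$ be positive integers with $mK\le h$. Choose $C\subseteq V$ with $|C|=b+1$, and call the other $N=n-b-1$ nodes *outer*. Let $T$ be a tree on $C$ that consists of a root $r$ and $m$ paths of $K$ nodes attached to $r$, with any remaining nodes as further neighbours of $r$. We call the $m$ paths *legs*.

Give cost $1$ to the edges of $T$ and to $\{s,r\}$, and cost $0$ to all other pairs. No feasible set contains $C$, so $\mathrm{OPT}(c)\ge1$. If $a\ge n-b$, every feasible set meets $C$, and the edge $\{s,r\}$ may be omitted.

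For $1\le k\le m$, let $\mu_k$ be the distribution of the set obtained from $C$ by removing $k$ random legs and adding $Kk-1$ random outer nodes. This set belongs to $\mathcal S$, and its cut costs $k$.

We also need a version for $k=0$, which keeps all of $C$ and adds "$-1$ outer nodes". For $1\le\ell\le h+1$, remove $\ell$ random nodes from $C$ and add $\ell-1$ random outer nodes. A product of $i$ distinct variables of $C$ and $j$ distinct outer variables then has mean

$$\frac{(b+1-\ell)_i}{(b+1)_i}\cdot\frac{(\ell-1)_j}{(N)_j},$$

which is a polynomial in $\ell$ of degree $i+j$. Combine these $h+1$ distributions with the Lagrange coefficients for extrapolation to $\ell=0$. The result is a signed measure $\mu_0$ on $\mathcal S$ of mass $1$.

On a polynomial of degree at most $h$, the measure $\mu_0$ therefore acts as follows. Set the variables of $C$ to $1$, write the mean over all sets of $\ell$ outer nodes as a polynomial in $\ell$ of degree at most $h$, and evaluate it at $\ell=-1$.

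For weights $w_k\ge0$, put

$$\mu=\frac{\mu_0+\sum_{k=1}^mw_k\mu_k}{1+\sum_{k=1}^mw_k}. \tag{8}$$

For $h\ge2$, the point of $\mu$ satisfies

$$x_r=1,\qquad c\cdot d=\sum_{(i,j)\in T}(x_i-y_{ij})\le\sum_kkw_k. \tag{9}$$

We shall choose the $w_k$ small, but large enough for Lemma 5.1 to apply.

*Proof of Theorem 5.1(i).* Take $m=4t$, $K=\lfloor h/m\rfloor\ge25$ and $w_k=(4/(K-1))^k$.

It suffices to show $\mu(g)\ge0$ for a product $g$ of at most $t$ factors $x_v$ or $1-x_v$ on distinct nodes. If $g$ has a factor $1-x_v$ with $v\in C$, then $\mu_0(g)=0$ and we are done. Otherwise let $g$ have $j$ outer factors $x_v$ and $j'$ outer factors $1-x_v$. Then

$$\mu_0(g)=(-1)^j\,j!\,\frac{(N+1)_{j'}}{(N)_{j+j'}} .$$

We may assume $j\ge1$, and we compare this value with $\mu_j(g)$. The factors of $g$ involve at most $t$ of the $4t$ legs. So $j\le t$ random legs avoid them with probability at least $2^{-j}$. Hence

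$$\frac{\mu_j(g)}{|\mu_0(g)|}\ \ge\ 2^{-j}\binom{Kj-1}j\prod_{i=0}^{j'-1}\Big(1-\frac{Kj}{N+1-i}\Big).$$

The binomial coefficient is at least $(K-1)^j$. Since $N+1-i\ge N/2\ge2Kt$, the product is at least $(1-j/(2t))^t\ge2^{-j}$. Thus $w_j\mu_j(g)\ge|\mu_0(g)|$, and $\mu(g)\ge0$.

Finally, $4/(K-1)\le1/6$ and $K-1\ge h/(5t)$ give

$$\sum_kkw_k\le\frac6{K-1}<\frac{100t}h\le1.$$

The assertions follow from Lemma 5.1, (9) and (1). □

For the semidefinite case we use Blekherman's decomposition into harmonic polynomials (see Lee *et al.* [2016] and Filmus and Mossel [2019]). We write $|u|=u_1+\dots+u_N$.

**Proposition 5.2.** *Let $2t\le N$. There are polynomials $\chi_\nu(u_1,\dots,u_N)$, of degrees $j(\nu)\le t$, with the following properties.*

(i) *On $\{0,1\}^N$, every polynomial of degree at most $t$ equals $\sum_\nu p_\nu(|u|)\chi_\nu(u)$ for univariate polynomials $p_\nu$ of degree at most $t-j(\nu)$.*

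(ii) *For $\ell=0,\dots,N$, the mean of $\chi_\nu\chi_{\nu'}$ over $|u|=\ell$ is $(\ell)_{j(\nu)}(N-\ell)_{j(\nu)}$ if $\nu=\nu'$, and $0$ otherwise.* ◇

The next lemma is the dual form of a familiar consequence of Markov's inequality for polynomials (*cf.* Nisan and Szegedy [1994]).

**Lemma 5.2.** *Let $m=4\rho^2$. There are numbers $\gamma_1,\dots,\gamma_m\ge0$ with sum at most $2$ such that $|G(0)|\le\sum_k\gamma_k|G(k)|$ for every polynomial $G$ of degree at most $\rho$.*

*Proof.* Let $\|G\|$ be the maximum of $|G|$ on $[0,m]$. Markov's inequality gives $|G'|\le2\rho^2\|G\|/m=\|G\|/2$ on this interval. Each of its points is within distance $1$ of $\{1,\dots,m\}$. Hence $|G(0)|\le\|G\|\le2\max_{1\le k\le m}|G(k)|$. By the Hahn–Banach theorem, $G(0)$ is a fixed linear combination of $G(1),\dots,G(m)$ whose coefficients have absolute sum at most $2$. Let $\gamma_k$ be their absolute values. □

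*Proof of Theorem 5.1(ii).* Take $m=100t^2$ and $K=\lfloor h/(4m)\rfloor\ge10$. Apply Lemma 5.2 with $\rho=5t$, and put

$$w_k=\frac{2\gamma_k}{(K-1)k}.$$

Let $p$ have degree at most $t$. Substitute $1-z_i$ for all variables of the $i$-th leg, and $1$ for the other variables of $C$. Denote the outer variables by $u$. Applying Proposition 5.2(i) to the coefficient of each monomial in $z$, we get

$$p=\sum_\nu p_\nu(z,|u|)\,\chi_\nu(u).$$

The polynomial $p_\nu(z,K|z|-1)$ has degree at most $2t$ in $z$. The mean of its square over the vectors $z\in\{0,1\}^m$ with $|z|=k$ is therefore a polynomial $G_\nu(k)$ of degree at most $4t$, and $G_\nu(k)\ge0$ for $k=0,\dots,m$. By Proposition 5.2(ii),

$$\mu_k(p^2)=\sum_\nu G_\nu(k)\,(Kk-1)_{j(\nu)}\,(N+1-Kk)_{j(\nu)} \tag{10}$$

for $1\le k\le m$.

Equation (10) also holds for $k=0$. Indeed, for $z=0$ the mean of $p^2$ over $|u|=\ell$ equals $\sum_\nu p_\nu(0,\ell)^2(\ell)_{j(\nu)}(N-\ell)_{j(\nu)}$ for $\ell=0,\dots,N$. Both sides are polynomials in $\ell$ of degree at most $2t\le N$, so they agree at $\ell=-1$.

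Fix $\nu$ and write $j=j(\nu)$. Its terms in (10) are nonnegative for $k\ge1$. Its term for $k=0$ is $(-1)^jj!\,(N+1)_j\,G_\nu(0)$. So it suffices to prove, for $1\le j\le t$, that

$$G_\nu(0)\ \le\ \sum_{k=1}^mw_k\binom{Kk-1}j\frac{(N+1-Kk)_j}{(N+1)_j}\,G_\nu(k). \tag{11}$$

As $Kk\le N/4$ and $j\le N/2$, the fraction is at least $2^{-j}$. For $k\ge j$, the inequalities $Kk-1-i\ge K(k-i)$, $1\le i<j$, show that

$$2^{-j}\binom{Kk-1}j\ \ge\ (Kk-1)\,\frac{K^{j-1}}{j\,2^j}\binom{k-1}{j-1}\ \ge\ \frac{(K-1)k}2\binom{k-1}{j-1}.$$

For $k<j$ this holds trivially. The right side of (11) is thus at least

$$\sum_{k=1}^m\gamma_k\binom{k-1}{j-1}G_\nu(k).$$

Now apply Lemma 5.2 to the polynomial $G_\nu(k)\prod_{i=1}^{j-1}(1-k/i)$. It has degree at most $5t$, value $G_\nu(0)$ at $0$, and absolute value $\binom{k-1}{j-1}G_\nu(k)$ at $k=1,\dots,m$. This proves (11), and hence $\mu(p^2)\ge0$.

Finally, $K-1\ge h/(500t^2)$ gives

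$$\sum_kkw_k\le\frac4{K-1}<\frac{4000t^2}h\le1.$$

The assertions follow from Lemma 5.1, (9) and (1). □

To obtain Theorem 1.1(ii), take $t=\lceil\log_2M\rceil$. If the hypothesis on $h$ in Theorem 5.1 holds, then so does the hypothesis on $M$, since $n>2h$. If it fails, the claimed bound is trivial because every gap is at least $1$. For polynomial $M$, a constant $t$ suffices.

**Corollary 5.1.** *For every $b$, some linear relaxation of $CP^n_b$ of polynomial size implies all tree inequalities. Every symmetric linear relaxation that implies them has size at least $\binom n{\lfloor h/100\rfloor}$, which is $2^{\Omega(n)}$ for $b=\lfloor n/2\rfloor$.* □

### 5.3. The hierarchies are nearly the best symmetric relaxations

**Theorem 5.2.** *Let $\rho=t-q-2\ge1$. Then $SA_t$ has gap $O((1+n/\rho)\log n)$, and $LAS_t$ has gap $O((1+n/\rho^2)\log n)$.*

*Proof.* By Theorem 4.1, it suffices to show that the defining functionals are $\alpha$-selective, with $1/\alpha=1+n/\rho$ and $1/\alpha=1+n/\rho^2$, respectively. A nonnegative function of $j$ variables is the square of a polynomial of degree at most $j$ on the cube. So $1\succeq0$ in both cases. We verify (S1); condition (S2) follows by complementing the variables.

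Let $|C|=b+k$, and put $u=x(C)/|C|$ and $u_0=b/|C|$. Then $1/u_0\ge1+1/n$ and

$$|C|\,(u_0-u)=(b-x(V))+x(V\setminus C). \tag{12}$$

For a polynomial $P$ of degree $\rho$ with $P(1)=1$, put $Q(u)=(1-P(u))/(1-u)$ and

$$\varphi_v=(1-u_0)(1-x_v)\,Q(u).$$

Then $\varphi_vx_v=0$, and

$$\sum_{v\in C}\varphi_v=k(1-P(u)),\qquad1-\varphi_v=x_v+(1-x_v)\big(1-(1-u_0)Q(u)\big).$$

So (3) follows once $L(f(u)g)\ge0$ for every nonnegative function $g$ of at most $q+1$ variables and for each of the four polynomials

$$f=Q,\qquad f=P,\qquad f=1-\alpha-P,\qquad f=1-(1-u_0)Q. \tag{13}$$

For $SA_t$, take $P=u^\rho$, so that $Q=\sum_{i<\rho}u^i$. We have $u_0^\rho\le(1+\rho/n)^{-1}=1-\alpha$ and

$$1-(1-u_0)Q=u_0^\rho+(1-u_0)\sum_{i<\rho}(u_0^i-u^i).$$

Hence each polynomial in (13) is a nonnegative combination of the $u^i$ with $i\le\rho$ and the $(u_0-u)u^i$ with $i<\rho$. The claim follows from (12) and (2).

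For $LAS_t$, let $T_\rho$ be the Chebyshev polynomial and take

$$P(u)=\frac{1+T_\rho(2u/u_0-1)}{1+T_\rho(2/u_0-1)}.$$

Since $T_\rho(1+\eta)\ge1+\rho^2\eta$ for $\eta\ge0$, we have $0\le P\le(1+\rho^2/n)^{-1}=1-\alpha$ on $[0,u_0]$. So all four polynomials in (13) are nonnegative on this interval. By the Markov–Lukács theorem, each of them has the form $u\,\sigma(u)+(u_0-u)\,\sigma'(u)$, where $\sigma$ and $\sigma'$ are sums of squares of polynomials of degree at most $\rho$. Again the claim follows from (12) and (2). □

Theorems 5.1 and 5.2 prove Theorem 1.1(iii). Under its hypotheses $q=O(1/\varepsilon)$, and $\rho\ge t/2$ as soon as $t\ge2q+4$.
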